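# A Short Proof of Local Convergence for Noisy CP Tensor Recovery on the Segre Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of low CP rank can be estimated from noisy linear measurements by updating its rank-one components, one at a time, on the Segre manifold. Xu and Han proved local convergence theorems for two such methods, Riemannian Gradient Descent (RGD) and Riemannian Gauss-Newton (RGN). We give one short proof of both theorems. It rests on the observation that the difference of two rank-one tensors of order $d$ is an orthogonal sum of at most $d$ rank-one tensors, and that its normal part is an orthogonal sum of at most $\binom d2$. The retraction is handled by a one-line matrix identity. The proof also halves the second-order constant and removes the restriction on the length of the step.

## 1 Introduction

The CP decomposition describes multiway data through a few separable components. For a tensor $\mathcal T\in\mathbb R^{p_1\times\cdots\times p_d}$ of order $d\ge3$, it reads

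$$
\mathcal T=\sum_{i=1}^r\mathcal T_i,\qquad \mathcal T_i=\lambda_i\,u_{1,i}\otimes\cdots\otimes u_{d,i},\tag{1}
$$

with unit vectors $u_{k,i}$ and weights $\lambda_1\ge\cdots\ge\lambda_r>0$. The recovery problem is to estimate the components from

$$
\mathcal Y=\mathcal A(\mathcal T)+\mathcal E,
$$

where the linear operator $\mathcal A$ is known and $\mathcal E$ is noise.

The main theorems of Xu and Han [1, Theorems 4.1 and 4.2] bound the error of a component after one RGD or RGN update. We reprove them from the definitions, using only elementary linear algebra. Our contributions are the following.

1. We obtain the **perturbation bounds** for a component from two orthogonal decompositions of its error. No sign alignment, expansion into $2^d$ terms, or comparison of nearby tangent spaces is needed.
2. We obtain the **retraction bound** by completing a product, with no eigenvalue computation.
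3. We prove **one error bound for every linear tangent update**, at any distance from the truth. Both theorems of [1] follow by substitution, with the constant $4d$ improved to $2d$.

### 1.1 Related Work

Riemannian optimization over products of Segre manifolds was developed for CP approximation by Breiding and Vannieuwenhoven [2]. The truncated higher-order singular value decomposition (T-HOSVD) and its modewise error bound are from [3], and its use as a retraction is from [4].

For low-rank matrices, Wei, Cai, Chan and Leung [5, Lemma 4.1] showed that the normal part of the error is quadratically small. Luo and Zhang [6] carried this type of analysis to the Tucker format. Our estimate (9) extends the rank-one case of the matrix bound to every order with the same constant.

The closest work is [1], which contains the only proof of the two theorems known to us. The algorithms and statements are theirs. So is the plan of controlling retraction, normal and cross-component errors separately, and of testing operators on rank-one tensors. We replace the proofs of all three estimates, as detailed in Remark 4.4.

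Our tools also have precedents. The orthogonal telescoping sum in (4) appears in the analysis of the sequentially truncated HOSVD [7], and left and right projectors are standard for tensor trains [8]. Completing a product is a familiar way to construct matrix retractions [9]. Gaining one incoherence factor per mode is the mechanism behind analyses of alternating methods [10, 11].

### 1.2 Organization

Sections 2 and 3 set up the model, the geometry and the updates. Section 4 states the results, and Section 5 discusses their scope. Appendices A, B and D contain the whole proof of the main theorems. Appendix C proves a corollary that is not used elsewhere.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\times_k$ for the mode-$k$ product, and $\operatorname{mat}_k$ for the mode-$k$ unfolding. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, while $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map. For an orthogonal projector $P$, put $P^\perp=I-P$. The Loewner order is $\preceq$, and a maximum over an empty set is zero.

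## 2 Model and Problem Formulation

Let $\mathcal A$ map $\mathbb R^{p_1\times\cdots\times p_d}$ linearly into a finite-dimensional Euclidean space $\mathcal H$, and let $\mathcal E\in\mathcal H$ be arbitrary. This covers tensor decomposition, where $\mathcal A$ is the identity, and tensor-on-tensor regression. The condition number and incoherence of (1) are

$$
\kappa=\lambda_1/\lambda_r,\qquad \eta=\max_{k\in[d]}\max_{i\ne j}|\langle u_{k,i},u_{k,j}\rangle|.
$$

The Segre manifold $\operatorname{Seg}$ consists of the nonzero rank-one tensors. Both methods aim to minimize $\frac12\|\mathrm{res}\|_{\mathrm F}^2$ over estimates $\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_r\in\operatorname{Seg}$, where $\mathrm{res}=\mathcal A(\sum_j\widehat{\mathcal T}_j)-\mathcal Y$. Let $\widehat u_{k,j}$ be unit factors of $\widehat{\mathcal T}_j$, and set

$$
D_j=\widehat{\mathcal T}_j-\mathcal T_j,\qquad \varepsilon=\max_{j\in[r]}\|D_j\|_{\mathrm F}/\lambda_j .
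$$

Then $\mathrm{res}=\mathcal A(\sum_jD_j)-\mathcal E$.

## 3 Method

### 3.1 Background: Geometry of the Segre Manifold

Let $X=\lambda\,x_1\otimes\cdots\otimes x_d$ with $\lambda>0$ and unit factors. The tangent space $\mathbb T_X$ of $\operatorname{Seg}$ at $X$ consists of the orthogonal sums

$$
\xi=a\,x_1\otimes\cdots\otimes x_d+\sum_{k=1}^d x_1\otimes\cdots\otimes x_{k-1}\otimes w_k\otimes x_{k+1}\otimes\cdots\otimes x_d,\qquad a\in\mathbb R,\quad w_k\perp x_k.\tag{2}
$$

Let $\mathcal P_X$ be the orthogonal projector onto $\mathbb T_X$, and define the mode projectors at $X$ by $\Pi_kW=W\times_kx_kx_k^\top$.

Extend each $x_k$ to an orthonormal basis of $\mathbb R^{p_k}$ and form the product basis. We say that a basis tensor *deviates* in mode $k$ if its $k$-th factor is not $x_k$. All projectors in this subsection are diagonal in this basis. The projector $\Pi_k^\perp$ keeps the basis tensors that deviate in mode $k$, and $\mathcal P_X$ keeps those that deviate in at most one mode. Comparing diagonal entries gives

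$$
I-\Pi_1\cdots\Pi_d\preceq\sum_{k=1}^d\Pi_k^\perp,\qquad \mathcal P_X\preceq\sum_{l=1}^d\prod_{m\ne l}\Pi_m.\tag{3}
$$

Next define

$$
L_k=\Pi_1\cdots\Pi_{k-1}\Pi_k^\perp\quad(k<d),\qquad L_d=\Pi_1\cdots\Pi_{d-1},\qquad R_l=\Pi_l^\perp\Pi_{l+1}\cdots\Pi_d .
$$

For $k<d$, the projector $L_k$ keeps the basis tensors whose *first* deviation is in mode $k$, and $L_d$ keeps all the rest. The projector $R_l$ keeps those whose *last* deviation is in mode $l$. Thus the $L_k$ have mutually orthogonal ranges, and so do the $R_l$. A basis tensor deviates at least twice exactly when its first deviation precedes its last. Hence

$$
I=\sum_{k=1}^dL_k,\qquad \mathcal P_X^\perp=\sum_{k<l}L_kR_l,\tag{4}
$$

and in each sum the terms have mutually orthogonal ranges.

For $X=\widehat{\mathcal T}_j$, we abbreviate $\mathbb T_X$ to $\widehat{\mathbb T}_j$ and $\mathcal P_X$ to $\mathcal P_j$.

### 3.2 Riemannian Gradient Descent on the Segre Manifold

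With step size $\alpha_t>0$, RGD updates component $i$ by

$$
\widehat\xi_i=-\alpha_t\mathcal P_i\mathcal A^*(\mathrm{res}),\qquad \widehat{\mathcal T}_i^+=\mathcal R_{\widehat{\mathcal T}_i}(\widehat\xi_i).
$$

**Retraction.** Here $\mathcal R$ is the rank-one T-HOSVD,

$$
\mathcal R_X(\xi)=(X+\xi)\times_1y_1y_1^\top\times_2\cdots\times_dy_dy_d^\top,
$$

where $y_k$ is a leading unit left singular vector of $\operatorname{mat}_k(X+\xi)$. Ties may be broken arbitrarily.

### 3.3 Riemannian Gauss-Newton on the Segre Manifold

RGN uses the same retraction, with the increment

$$
\widehat\xi_i=-\widehat{\mathsf H}_i(\mathrm{res}),\qquad \widehat{\mathsf H}_i=\big(\mathcal P_i\mathcal A^*\mathcal A\mathcal P_i\big|_{\widehat{\mathbb T}_i}\big)^{-1}\mathcal P_i\mathcal A^*,
$$

provided that the inverse exists. Its coupling operator is $\widehat{\mathsf C}_i=\widehat{\mathsf H}_i\mathcal A\mathcal P_i^\perp$.

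## 4 Theoretical Analysis

### 4.1 Convergence Analysis of Riemannian Optimization

For a linear map $\mathsf M$ on tensors, let $\|\mathsf M\|_{\operatorname{Seg}\to\mathrm F}$ be the supremum of $\|\mathsf MV\|_{\mathrm F}$ over $V\in\operatorname{Seg}$ with $\|V\|_{\mathrm F}=1$.

**Theorem 4.1 (Local Convergence of RGD).** *If $\varepsilon\le1/(4d)$, then for every $i\in[r]$ the RGD update obeys*

$$
\begin{aligned}
\frac{\|\widehat{\mathcal T}_i^+-\mathcal T_i\|_{\mathrm F}}{\lambda_i}\le{}&\max_k\|\mathcal P_k(I-\alpha_t\mathcal A^*\mathcal A)\mathcal P_k\|\,\varepsilon+r\alpha_t\kappa\max_{k\ne j}\|\mathcal P_k\mathcal A^*\mathcal A\mathcal P_k^\perp\mathcal P_j\|\,\varepsilon\\
&+C_2\Big[1+r\alpha_t\kappa\max_k\|\mathcal P_k\mathcal A^*\mathcal A\mathcal P_k^\perp\|_{\operatorname{Seg}\to\mathrm F}\Big]\varepsilon^2+\frac{\|\widehat\xi_i\|_{\mathrm F}^2}{\lambda_i\|\widehat{\mathcal T}_i\|_{\mathrm F}}\\
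&+C_2r\alpha_t\kappa\max_k\|\mathcal P_k\mathcal A^*\mathcal A\mathcal P_k\|\,\big[\eta^{d-2}+\varepsilon\big]\varepsilon+\alpha_t\max_k\frac{\|\mathcal P_k\mathcal A^*\mathcal E\|_{\mathrm F}}{\lambda_k},
\end{aligned}
$$

*where $C_2=2d$ and $k,j$ range over $[r]$.*

**Theorem 4.2 (Local Convergence of RGN).** *If $\varepsilon\le1/(4d)$ and every $\widehat{\mathsf H}_k$ exists, then for every $i\in[r]$ the RGN update obeys*

$$
\begin{aligned}
\frac{\|\widehat{\mathcal T}_i^+-\mathcal T_i\|_{\mathrm F}}{\lambda_i}\le{}&r\kappa\max_{k\ne j}\|\widehat{\mathsf C}_k\mathcal P_j\|\,\varepsilon+\max_k\frac{\|\widehat{\mathsf H}_k\mathcal E\|_{\mathrm F}}{\lambda_k}+C_2r\kappa\big[\eta^{d-2}+\varepsilon\big]\varepsilon\\
&+C_2\Big[1+(1+r\kappa)\max_k\|\widehat{\mathsf C}_k\|_{\operatorname{Seg}\to\mathrm F}\Big]\varepsilon^2+\frac{\|\widehat\xi_i\|_{\mathrm F}^2}{\lambda_i\|\widehat{\mathcal T}_i\|_{\mathrm F}},
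\end{aligned}
$$

*where again $C_2=2d$.*

Xu and Han state these inequalities with $C_2=4d$ and the additional hypothesis $\max_i\|\widehat\xi_i\|_{\mathrm F}/\|\widehat{\mathcal T}_i\|_{\mathrm F}<1/\{2(\sqrt d+1)\}$. Under that hypothesis, Lemma A.1 shows that the update is unique and lies in $\operatorname{Seg}$. Their two theorems therefore follow in full.

We deduce both results from the following bound, which has no smallness assumption.

**Theorem 4.3 (Linear Tangent Updates).** *Fix $i\in[r]$ and a linear map $\mathsf H:\mathcal H\to\widehat{\mathbb T}_i$. Put $\mathsf G=\mathsf H\mathcal A\mathcal P_i$, $\mathsf C=\mathsf H\mathcal A\mathcal P_i^\perp$ and $\widehat\xi_i=-\mathsf H(\mathrm{res})$. Then $\widehat{\mathcal T}_i^+=\mathcal R_{\widehat{\mathcal T}_i}(\widehat\xi_i)$ obeys*

$$
\begin{aligned}
\frac{\|\widehat{\mathcal T}_i^+-\mathcal T_i\|_{\mathrm F}}{\lambda_i}\le{}&\|\mathcal P_i-\mathsf G\|\,\varepsilon+\varepsilon^2+dr\kappa\|\mathsf G\|(\eta+2\varepsilon)^{d-2}\varepsilon\\
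&+r\kappa\Big[\max_{j\ne i}\|\mathsf C\mathcal P_j\|\,\varepsilon+d\|\mathsf C\|_{\operatorname{Seg}\to\mathrm F}\,\varepsilon^2\Big]+\frac{\|\mathsf H\mathcal E\|_{\mathrm F}}{\lambda_i}+\frac{\|\widehat\xi_i\|_{\mathrm F}^2}{\lambda_i\|\widehat{\mathcal T}_i\|_{\mathrm F}}.
\end{aligned}\tag{5}
$$

**Remark 4.4.** The table compares the two proofs.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Retraction | Trace, determinant and eigenvalue bounds for the mode Gram matrices, then a sum-of-squares identity | Identity (6) |
| Normal error | Sign alignment, expansion over all subsets of $[d]$, logarithmic and exponential estimates for the angles | Second sum in (4) |
| Cross-component error | Overlap of the true tangent spaces, a second subset expansion, and rotations between true and current tangent spaces | First sum in (4) |
| Assembly | A separate six-term argument for each method | Identity (7) for both |

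### 4.2 Implications for Tensor Decomposition

When $\mathcal A$ is the identity, RGN is RGD with unit step size. Let $\varepsilon^{(t)}$ be the value of $\varepsilon$ after $t$ passes, each of which updates $i=1,\dots,r$ in turn.

**Corollary 4.5 (Convergence of RGN for CP tensor decomposition).** *Let $\mathcal A$ be the identity, and let $0<\rho\le1/16$ satisfy $dr\kappa(\eta+2\rho)^{d-2}\le1/4$. Suppose that $\|\mathcal P_X\mathcal E\|_{\mathrm F}\le b\lambda_i$ whenever $i\in[r]$, $X\in\operatorname{Seg}$ and $\|X-\mathcal T_i\|_{\mathrm F}\le\rho\lambda_i$. If $\varepsilon^{(0)}\le\rho$ and $b\le\rho/4$, then*

$$
\varepsilon^{(t)}\le2^{-t}\varepsilon^{(0)}+4b\qquad\text{for all }t\ge0.
$$

For small $\eta$ and small noise, this allows an initial error of order $(dr\kappa)^{-1/(d-2)}$. The corollaries of [1] ask for order $(dr\kappa)^{-1}$, which is more restrictive when $d\ge4$.

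## 5 Discussion and Future Extensions

We have derived both main theorems of [1] from the decompositions (4) and one matrix identity. The hypothesis $\varepsilon\le1/(4d)$ is used only in the scalar inequality (8).

Our analysis is deterministic, as those theorems are. The Gaussian corollaries in [1] require additional concentration estimates, which we do not reprove. A natural next question is whether the larger region in Corollary 4.5 persists for regression with a random design.

# Appendices

## A The T-HOSVD Retraction

We use the Eckart–Young theorem [12]: if $y$ is a leading unit left singular vector of a matrix $M$, then $\|(I-yy^\top)M\|_{\mathrm F}\le\|M-B\|_{\mathrm F}$ for every $B$ of rank at most one.

**Lemma A.1.** *For every $X\in\operatorname{Seg}$ and $\xi\in\mathbb T_X$,*

$$
\|\mathcal R_X(\xi)-(X+\xi)\|_{\mathrm F}\le\|\xi\|_{\mathrm F}^2/\|X\|_{\mathrm F}.
$$

*If $\|\xi\|_{\mathrm F}<\|X\|_{\mathrm F}/2$, then $\mathcal R_X(\xi)$ is uniquely defined and lies in $\operatorname{Seg}$.*

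*Proof.* In the notation of (2), we have $\operatorname{mat}_k(X)=\lambda x_kv_k^\top$ and $\operatorname{mat}_k(\xi)=w_kv_k^\top+x_kz_k^\top$. Here $v_k$ is the vectorized product of the other factors of $X$, and $z_k=\operatorname{mat}_k(\xi)^\top x_k$ has norm at most $\|\xi\|_{\mathrm F}$. Completing the product gives

$$
\operatorname{mat}_k(X+\xi)=\lambda^{-1}(\lambda x_k+w_k)(\lambda v_k+z_k)^\top-\lambda^{-1}w_kz_k^\top.\tag{6}
$$

The first term has rank at most one. Apply the first inequality of (3) at $y_1\otimes\cdots\otimes y_d$, and then Eckart–Young:

$$
\|X+\xi-\mathcal R_X(\xi)\|_{\mathrm F}^2\le\sum_k\|(I-y_ky_k^\top)\operatorname{mat}_k(X+\xi)\|_{\mathrm F}^2\le\sum_k\frac{\|w_k\|^2\|z_k\|^2}{\lambda^2}\le\frac{\|\xi\|_{\mathrm F}^4}{\lambda^2}.
$$

The last step uses $\sum_k\|w_k\|^2\le\|\xi\|_{\mathrm F}^2$.

Now let $\|\xi\|_{\mathrm F}<\lambda/2$. The singular values of each unfolding satisfy $\sigma_1\ge\lambda-\|\xi\|_{\mathrm F}>\|\xi\|_{\mathrm F}\ge\sigma_2$, so $y_ky_k^\top$ is unique. Also $\|\mathcal R_X(\xi)-X\|_{\mathrm F}<\lambda/2+\lambda/4$, so $\mathcal R_X(\xi)\ne0$. ∎

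## B Proof of Main Theorems

*Proof of Theorem 4.3.* Since $\widehat\xi_i=-(\mathsf G+\mathsf C)\sum_jD_j+\mathsf H\mathcal E$ and $\mathsf G=\mathsf G\mathcal P_i$,

$$
\widehat{\mathcal T}_i+\widehat\xi_i-\mathcal T_i=(\mathcal P_i-\mathsf G)D_i+\mathcal P_i^\perp D_i-\sum_{j\ne i}\mathsf G\mathcal P_iD_j-\sum_{j=1}^r\mathsf CD_j+\mathsf H\mathcal E.\tag{7}
$$

The first term has norm at most $\|\mathcal P_i-\mathsf G\|\varepsilon\lambda_i$. Lemma D.1, together with the splitting $\mathsf CD_j=\mathsf C\mathcal P_jD_j+\mathsf C\mathcal P_j^\perp D_j$, gives

$$
\begin{aligned}
\|\mathcal P_i^\perp D_i\|_{\mathrm F}&\le\varepsilon^2\lambda_i,\\
\|\mathsf G\mathcal P_iD_j\|_{\mathrm F}&\le d\|\mathsf G\|(\eta+2\varepsilon)^{d-2}\varepsilon\lambda_j\qquad(j\ne i),\\
\|\mathsf CD_j\|_{\mathrm F}&\le\big(\|\mathsf C\mathcal P_j\|\,\varepsilon+d\|\mathsf C\|_{\operatorname{Seg}\to\mathrm F}\,\varepsilon^2\big)\lambda_j .
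\end{aligned}
$$

Note that $\mathsf C\mathcal P_i=0$ and $\sum_j\lambda_j\le r\kappa\lambda_i$. After division by $\lambda_i$, the five terms of (7) are therefore bounded by the first five terms of (5), in order. Lemma A.1 supplies the sixth. ∎

*Proof of Theorems 4.1 and 4.2.* Let $\varepsilon\le1/(4d)$. The number $\eta+2\varepsilon$ is the average of $\eta/(1-2\varepsilon)$ and $1$ with weights $1-2\varepsilon$ and $2\varepsilon$. Convexity of $s\mapsto s^{d-2}$ on $[0,\infty)$ and the bound $(1-2\varepsilon)^{d-3}\ge1-2(d-3)\varepsilon\ge1/2$ give

$$
(\eta+2\varepsilon)^{d-2}\le\frac{\eta^{d-2}}{(1-2\varepsilon)^{d-3}}+2\varepsilon\le2\big(\eta^{d-2}+\varepsilon\big).\tag{8}
$$

For RGD, take $\mathsf H=\alpha_t\mathcal P_i\mathcal A^*$. Then

$$
\mathsf G=\alpha_t\mathcal P_i\mathcal A^*\mathcal A\mathcal P_i,\qquad \mathcal P_i-\mathsf G=\mathcal P_i(I-\alpha_t\mathcal A^*\mathcal A)\mathcal P_i,\qquad \mathsf C=\alpha_t\mathcal P_i\mathcal A^*\mathcal A\mathcal P_i^\perp .
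$$

For RGN, take $\mathsf H=\widehat{\mathsf H}_i$. Then $\mathsf G=\mathcal P_i$ and $\mathsf C=\widehat{\mathsf C}_i$.

In either case, insert (8) into (5) and bound the operator norms and the noise term by their maxima over the components. This yields the stated inequality with $C_2=2d$. ∎

## C Proof of the Corollary

*Proof of Corollary 4.5.* Here $\mathsf H=\mathsf G=\mathcal P_i$ and $\mathsf C=0$. Suppose that $\varepsilon\le\nu$ for some $\nu\in[4b,\rho]$. Since $\widehat\xi_i=-\mathcal P_i(\sum_jD_j-\mathcal E)$, inequality (11) below gives

$$
\|\widehat\xi_i\|_{\mathrm F}\le(\nu+\nu/4+b)\lambda_i\le\tfrac32\nu\lambda_i .
$$

Also $\|\widehat{\mathcal T}_i\|_{\mathrm F}\ge\frac{15}{16}\lambda_i$. The update thus lies in $\operatorname{Seg}$ by Lemma A.1, and by (5) its relative error is at most

$$
\nu^2+\nu/4+b+\tfrac{12}5\nu^2\le\nu/2+b\le\nu .
$$

So $\varepsilon\le\nu$ holds throughout the pass, and $\varepsilon\le\nu/2+b$ holds at its end.

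Put $\nu_t=4b+2^{-t}\max\{\varepsilon^{(0)}-4b,0\}$, which lies in $[4b,\rho]$. We have $\varepsilon^{(0)}\le\nu_0$ and $\nu_t/2+b\le\nu_{t+1}$, so induction gives $\varepsilon^{(t)}\le\nu_t$. ∎

## D Proof of the Perturbation Lemma

**Lemma D.1.** *For any estimates $\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_r\in\operatorname{Seg}$, every $j\in[r]$, and every linear map $\mathsf M$ on tensors,*

$$
\|\mathcal P_j^\perp D_j\|_{\mathrm F}\le\varepsilon^2\lambda_j,\tag{9}
$$

$$
\|\mathsf M\mathcal P_j^\perp D_j\|_{\mathrm F}\le d\,\|\mathsf M\|_{\operatorname{Seg}\to\mathrm F}\,\varepsilon^2\lambda_j,\tag{10}
$$

$$
\|\mathcal P_iD_j\|_{\mathrm F}\le d\,(\eta+2\varepsilon)^{d-2}\varepsilon\lambda_j\qquad(i\ne j).\tag{11}
$$

*Proof.* Take the projectors $\Pi_k$, $L_k$ and $R_l$ at $\widehat{\mathcal T}_j$.

*Step 1 (Normal error).* Let $k<l$. Both $L_k$ and $R_l$ annihilate $\widehat{\mathcal T}_j$, so $V_{kl}:=L_kR_lD_j=-L_kR_l\mathcal T_j$ has rank at most one. The two projectors act on disjoint sets of factors of $\mathcal T_j$, and the norm of a tensor product is the product of the norms. Hence

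$$
\|V_{kl}\|_{\mathrm F}=\frac{\|L_k\mathcal T_j\|_{\mathrm F}\,\|R_l\mathcal T_j\|_{\mathrm F}}{\lambda_j}=\frac{\|L_kD_j\|_{\mathrm F}\,\|R_lD_j\|_{\mathrm F}}{\lambda_j}.
$$

By (4), $\mathcal P_j^\perp D_j$ is the orthogonal sum of the $V_{kl}$. Therefore

$$
\|\mathcal P_j^\perp D_j\|_{\mathrm F}^2=\sum_{k<l}\|V_{kl}\|_{\mathrm F}^2\le\frac1{\lambda_j^2}\Big(\sum_k\|L_kD_j\|_{\mathrm F}^2\Big)\Big(\sum_l\|R_lD_j\|_{\mathrm F}^2\Big)\le\frac{\|D_j\|_{\mathrm F}^4}{\lambda_j^2},
$$

which proves (9). There are fewer than $d^2$ pairs $k<l$, so Cauchy–Schwarz gives $\sum_{k<l}\|V_{kl}\|_{\mathrm F}\le d\varepsilon^2\lambda_j$. Since $\|\mathsf MV_{kl}\|_{\mathrm F}\le\|\mathsf M\|_{\operatorname{Seg}\to\mathrm F}\|V_{kl}\|_{\mathrm F}$, this proves (10).

*Step 2 (Cross-component error).* In every mode $m$,

$$
1-\langle\widehat u_{m,j},u_{m,j}\rangle^2=\|\Pi_m^\perp\mathcal T_j\|_{\mathrm F}^2/\lambda_j^2=\|\Pi_m^\perp D_j\|_{\mathrm F}^2/\lambda_j^2\le\varepsilon^2 .
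$$

Thus the part of $\widehat u_{m,j}$ orthogonal to $u_{m,j}$ has norm at most $\varepsilon$, and $|\langle\widehat u_{m,j},y\rangle|\le|\langle u_{m,j},y\rangle|+\varepsilon$ for every unit vector $y$. The same holds for component $i$. Consequently,

$$
|\langle\widehat u_{m,i},u_{m,j}\rangle|\le\eta+\varepsilon,\qquad|\langle\widehat u_{m,i},\widehat u_{m,j}\rangle|\le\eta+2\varepsilon.\tag{12}
$$

By (4), $D_j$ is the orthogonal sum of the $d$ tensors $W_k=L_kD_j$. Each has the form

$$
W_k=\widehat u_{1,j}\otimes\cdots\otimes\widehat u_{k-1,j}\otimes h_k\otimes u_{k+1,j}\otimes\cdots\otimes u_{d,j}
$$

for some vector $h_k$. For $k<d$ this holds because $W_k=-L_k\mathcal T_j$. For $k=d$ it holds for every tensor in the range of $L_d$.

The second inequality of (3), taken at $\widehat{\mathcal T}_i$, now gives

$$
\|\mathcal P_iW_k\|_{\mathrm F}^2\le\sum_{l=1}^d\big\|W_k\times_{m\ne l}\widehat u_{m,i}\widehat u_{m,i}^\top\big\|_{\mathrm F}^2\le d\,(\eta+2\varepsilon)^{2(d-2)}\|W_k\|_{\mathrm F}^2 .
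$$

For the last step, choose $d-2$ modes outside $\{k,l\}$. By (12), the projection in each of them multiplies the norm by at most $\eta+2\varepsilon$. The one remaining projection does not increase the norm.

Finally, Cauchy–Schwarz gives $\sum_k\|W_k\|_{\mathrm F}\le\sqrt d\,\|D_j\|_{\mathrm F}\le\sqrt d\,\varepsilon\lambda_j$. Summing the bounds on $\|\mathcal P_iW_k\|_{\mathrm F}$ over $k$ proves (11). ∎
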